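\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thm-restate}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\ensuremath{\textsc{Alg}}\xspace}
\newcommand{\opt}{\ensuremath{\textsc{Opt}}\xspace}
\newcommand{\Discard}{\textsc{Discard}\xspace}

\title{Portable Succinct Predictions for Paging and Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antoniadis et al.\ showed that one predicted bit per request suffices for learning-augmented paging. Their bits, however, are tied to one cache size. The longer predictions that they replace, the times of next requests, are \emph{portable}: they serve every cache size, caches that grow and shrink, and caches shared with unknown programs.

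We show that predictions can be succinct and portable at once. There is an annotation with $O(\log(1/\epsilon))$ bits per request, computed from the request sequence alone, with which a deterministic algorithm is $(1+\epsilon)$-competitive however the cache capacity is later chosen and varied. This number of bits is optimal up to a constant factor. A single bit per request gives a constant ratio, and the optimal ratio $O(\log P)$ when $P$ separately annotated programs share a cache. Each wrong bit costs only $O(1)$ faults. The same method applies beyond paging: one bit per job, computed without knowing the release times, makes non-clairvoyant flow-time scheduling $O(1)$-competitive. All our upper bounds rest on one combinatorial theorem: the sorted order of any array can be approximated within all subarrays simultaneously using a constant number of bits per entry.
\end{abstract}

\section{Introduction}

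In \emph{paging}, pages are requested one at a time, and each must be in a cache of size $k$ when it is requested. An algorithm chooses which pages to evict and pays for every page it loads. Belady's rule, which evicts the page whose next request is latest, is optimal~\cite{B66}. Without knowledge of the future, the best competitive ratio is $k$ for deterministic algorithms~\cite{ST85} and $\Theta(\log k)$ for randomized ones~\cite{F91}.

\emph{Learning-augmented} algorithms receive possibly wrong predictions. They should be nearly optimal when these are right (\emph{consistency}), degrade gradually with the error (\emph{smoothness}), and keep a worst-case guarantee (\emph{robustness}). Lykouris and Vassilvitskii~\cite{LV21} achieved this with \emph{reoccurrence predictions}, which give the time of the next request to the current page. Antoniadis et al.~\cite{ABE23} condensed these into one bit per request, in two ways: \emph{discard predictions} say whether Belady's rule evicts the page, and \emph{phase predictions} say whether it is requested in the next $k$-phase. They also asked which other online problems admit succinct predictions.

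Something is lost in this condensation. A reoccurrence time is a property of the program. It can be used on any machine, and Belady's rule remains optimal when the capacity changes adversarially during the run~\cite{P13}. Discard and phase bits are properties of the program together with one cache size. For instance, the discard bits for a cache that holds all pages are all zero, and say nothing about a cache with one slot fewer. Yet whoever annotates a program rarely knows how much memory it will be given. The known hints that work for all cache sizes are numbers whose length grows with the largest size~\cite{GD12}.

In this paper we show that the loss is avoidable, and we determine how many bits it takes to avoid it.

\subsection{Our contribution}

We allow the capacity of the cache to change arbitrarily over time. The algorithm learns of each change when it happens. It is compared with the offline optimum \opt, which has the same capacities and knows both them and the requests in advance.

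\begin{definition}
A \emph{portable $b$-bit setup} maps each request sequence to a ground truth of $b$ bits per request. The map does not depend on the capacities. With each request, the algorithm receives a prediction of the corresponding $b$ bits.
\end{definition}

We write $\eta$ for the number of wrong bits, and $\theta$ for the length of the longest prefix of the request sequence in which at least a $1/16$ fraction of the bits are wrong. Thus $\theta\le16\eta/b$, and $\theta=0$ if every nonempty prefix has error rate below $1/16$.

\paragraph{Paging upper bounds.}
Our main result is proved in Section~\ref{sec:paging}.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
For every $b\ge1$, there are a portable $b$-bit setup and a deterministic online algorithm such that, for all request sequences, capacities and predictions,
\[
 \alg\le\alpha_b\cdot\opt+4\theta\le\alpha_b\cdot\opt+64\eta/b,
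 \qquad\text{where }\alpha_b=1+O(2^{-b/96}).
\]
\end{restatable}

So $O(\log(1/\epsilon))$ bits give ratio $1+\epsilon$, and one bit gives a constant ratio. No term depends on the cache size, and there is no resource augmentation. Robustness can be added at little cost (Remark~\ref{rem:robust}).

In the terminology of~\cite{ABE23}, the one-bit algorithm is $(\alpha,\beta,\gamma)$-competitive with three absolute constants, where $\beta$ and $\gamma$ are the costs of a wrong $0$ and a wrong $1$. With discard or phase predictions, $\alpha+\beta$ is at least $k$ for deterministic algorithms and at least $H_k=\sum_{i\le k}1/i$ for randomized ones, even for a fixed $k$~\cite{ABE23}. Those bounds therefore do not extend to all one-bit setups.

Portability also lets predictions for different programs be used together.

\begin{restatable}{theorem}{ThmShared}\label{thm:shared}
Suppose that $P$ programs with disjoint sets of pages are annotated separately as in Theorem~\ref{thm:main}, and that an oblivious adversary interleaves their requests. For a shared cache of any size $k$, there is a randomized online algorithm with expected cost at most $2(H_P+1)\alpha_b\cdot\opt+64\eta/b$.
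\end{restatable}

A ratio of $\Omega(\log P)$ is unavoidable even if the entire request sequence of each program is known~\cite{BGV00}. Up to a constant factor, one bit per request is thus as good as this full knowledge.

\paragraph{Scheduling upper bound.}
In Section~\ref{sec:sched} we turn to total flow time on one machine with preemption. A \emph{non-clairvoyant} algorithm learns the size of a job only when the job completes. Without predictions, its ratio on $n$ jobs is $\Omega(n^{1/3})$ if it is deterministic and $\Omega(\log n)$ if it is randomized~\cite{MPT94}.

\begin{restatable}{theorem}{ThmSched}\label{thm:sched}
There are a map from lists of job sizes to one bit per job and a deterministic non-clairvoyant algorithm with the following property. If the jobs are released in list order at arbitrary times, and $\theta=0$, then the algorithm always has at most $O(1)$ times as many pending jobs as any other schedule. In particular, it is $O(1)$-competitive for total flow time.
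\end{restatable}

This answers the question of~\cite{ABE23} about other problems for one of the central problems of the area.

\paragraph{Faithful orders.}
In both problems it would be enough to know the sorted order of an array, of next-request times or of job sizes. That takes $\Theta(\log n)$ bits per entry. We show that the following approximation is good enough, and that it is succinct.

\begin{definition}
Let $a_1,\dots,a_N$ be distinct numbers. A total order $\succ$ on $\{1,\dots,N\}$ is \emph{$\delta$-faithful} if, for every interval $Q$ of positions and every $z\in Q$,
\[
 |\{x\in Q: x\succ z,\ a_x<a_z\}|\le\delta\cdot|\{x\in Q: a_x>a_z\}|.
\]
\end{definition}

\begin{restatable}{theorem}{ThmOrder}\label{thm:order}
For every $\delta\in(0,1]$, there are families $\mathcal F_t$ of total orders on $\{1,\dots,t\}$ with $\log|\mathcal F_t|\le(4\log(1/\delta)+61)\,t$, such that every array of $N$ distinct numbers has a $\delta$-faithful order whose restriction to $\{1,\dots,t\}$ is in $\mathcal F_t$ for all $t\le N$.
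\end{restatable}

The proof, in Section~\ref{sec:order}, repeatedly merges entries into slightly larger entries nearby. The bound for prefixes is what allows the order to be delivered online.

\paragraph{Lower bound.}
For one known cache size, one correct bit per request gives an optimal algorithm~\cite{DKP09}. Section~\ref{sec:lower} shows that no portable setup does so, even for capacities that never change.

\begin{restatable}{theorem}{ThmLower}\label{thm:lower}
In any portable $b$-bit setup, even with correct predictions, no randomized algorithm is $(1+2^{-18b-17})$-competitive for all constant cache sizes $k\le2^{12b+8}$.
\end{restatable}

Hence the best consistency of a portable $b$-bit setup is $1+2^{-\Theta(b)}$ as $b$ grows.

\subsection{Further related work}

\paragraph{Hints and changing caches.}
Gu and Ding~\cite{GD12} replaced binary cache hints by numerical priorities in order to be optimal for all constant cache sizes. Paging with changing capacity was studied by Peserico~\cite{P13}. Barve et al.~\cite{BGV00} obtained ratio $O(\log P)$ for shared caches when each program knows which of its pages it needs last, and Bansal et al.~\cite{BCKPV22} extended this to weights. We follow these works in separating the division of the cache from replacement within each share. With correct predictions, our model is that of advice per request~\cite{EFKR11}, except that part of the input is hidden from the oracle.

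\paragraph{Scheduling with predictions.}
Constant ratios for flow time are known when every size is predicted within a constant factor~\cite{ALT21,ALT22,GKPW26}. The length of such predictions grows with the range of the sizes. From this line of work we take the ideas of charging started jobs to untouched ones, and of bounding the optimum by the work released since a large job last ran. One-bit size predictions have been studied for stochastic queues~\cite{M21,LLSW26}.

\paragraph{Encoding and approximating orders.}
Gawrychowski and Nicholson~\cite{GN15} encode the $c$ largest entries of all subarrays exactly in $\Theta(N\log c)$ bits. We use their scan as a subroutine. El-Zein et al.~\cite{EZ19} encode range selection with a rank error proportional to the length of the range. We need an error proportional to the rank itself, for all ranks at once, and from a single total order. Saving information by raising some keys is the idea behind Chazelle's soft heap~\cite{C00}. Our merging process applies tree contraction~\cite{MR85} to a generalization of Cartesian trees~\cite{V80}.

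\subsection{Open problems}

\paragraph{Learning portable predictions.}
Our results concern the amount of information needed. The ground truth is a code computed from the whole sequence, and we do not claim that a simple classifier can learn it. Can a stream of reoccurrence predictions be condensed to $O(1)$ portable bits per request without looking ahead in the stream?

\paragraph{Constants and errors.}
We have not optimized constants, and our proof gives only $\alpha_1\le8280$. What is the best ratio with one portable bit? For scheduling, it remains to find the right dependence on the error when $\theta>0$.

\section{Preliminaries}

\paragraph{Paging with changing capacity.}
Page $r_i$ is requested at time $i=1,\dots,n$. The \emph{checkpoints} are these times and finitely many other times in $[1,n+1)$. At each checkpoint $u$ a capacity $k(u)\ge0$ is revealed, with $k(u)\ge1$ at request times. The algorithm must then hold at most $k(u)$ pages, including the requested page if there is one. The cache starts empty and each load costs $1$. Let $s(u)=k(u)-1$ at request times and $s(u)=k(u)$ otherwise. In the analysis we append a last checkpoint, before time $n+1$, with capacity $0$. This changes no costs.

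\paragraph{Items.}
We call the indices $1,\dots,n$ \emph{items}. The \emph{value} of item $i$ is the time of the next request to $r_i$, or $n+i$ if there is none. Values are distinct. Item $i$ \emph{spans} $u$ if $u$ lies strictly between $i$ and its value. An algorithm \emph{drops} $i$ if $r_i$ is absent from its cache at some checkpoint spanned by $i$.

The last item of each page is always dropped, and we match it with the first load of that page. Every other dropped item forces a reload. So the cost is at least the number of dropped items, with equality if pages are loaded only on request.

\begin{observation}\label{obs:opt}
Let $\tau_1<\dots<\tau_m$ be checkpoints, let $\tau_0=0$, and let $W_q$ be the set of items $i\ge\tau_{q-1}$ that span $\tau_q$. Then $\opt\ge\sum_{q}(|W_q|-s(\tau_q))$.
\end{observation}
\begin{proof}
The items of $W_q$ belong to distinct pages, none of which is requested at $\tau_q$. All but $s(\tau_q)$ of them must be dropped, and the sets $W_q$ are disjoint.
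\end{proof}

\paragraph{Blocks and codes.}
Given an integer $L\ge1$, we split the requests (or jobs) into \emph{blocks} of $L$ consecutive ones; the last block may be shorter. Logarithms are to base $2$. By the Gilbert--Varshamov bound~\cite{MS77}, for every $\ell$ there is a binary code of length $\ell$ and minimum distance at least $\ell/4$ with at least $2^{\ell/6}$ codewords.

\section{Succinct faithful orders}\label{sec:order}

\subsection{Construction}

Add a sentinel $a_0=+\infty$. We call $x$ \emph{larger} than $z$ if $a_x>a_z$. The words left, right and between refer to positions, and between is meant strictly. Let $K_j=5^j\lceil5/\delta\rceil$ and $S_0=\{0,\dots,N\}$.

Given $S_j$, the \emph{window} of $x\in S_j\setminus\{0\}$ consists of the $K_j$ nearest larger elements of $S_j$ on each side of $x$, or all of them on a side that has fewer. The sentinel ensures that the window is nonempty. Its smallest element is the \emph{parent} of $x$. This defines a tree on $S_j$ rooted at $0$.

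\begin{observation}\label{obs:tree}
Let $y$ be the parent of $x$ in $S_j$.
\begin{enumerate}
\item[(a)] Fewer than $K_j$ elements of $S_j$ between $x$ and $y$ are larger than $x$.
\item[(b)] If $z\in S_j$ and $a_x<a_z<a_y$, then at least $K_j$ elements of $S_j$ between $x$ and $z$ have value at least $a_y$.
\item[(c)] The element $y$ has at most one child on each side.
\end{enumerate}
\end{observation}
\begin{proof}
Part (a) holds because $y$ is in the window. In (b), $z$ is larger than $x$ but outside its window, so $K_j$ members of the window lie between them. For (c), suppose that two children lie on the same side. By (b), $K_j$ elements of value at least $a_y$ lie between them. This contradicts (a) for the farther child.
\end{proof}

Scan $S_j\setminus\{0\}$ from left to right, and put an element in $R_j$ unless one of its tree neighbors is already in $R_j$. Let $S_{j+1}=S_j\setminus R_j$. Every element not chosen has a chosen neighbor on its left, and degrees are at most $3$. So at least a quarter of every prefix is chosen, and
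\begin{equation}\label{eq:shrink}
 |S_j\cap\{1,\dots,t\}|\le(3/4)^j\,t\qquad\text{for all }j,t.
\end{equation}
We stop when $S_j=\{0\}$. Let $\phi_j:S_j\to S_{j+1}$ map each element of $R_j$ to its parent and fix all other elements. Each element has at most three preimages.

We define $\succ$ from the last level down. Given $\succ$ on $S_{j+1}$, extend it to $S_j$ by
\[
 x\succ z\quad\iff\quad \phi_j(x)\succ\phi_j(z),\quad\text{or}\quad\phi_j(x)=\phi_j(z)\text{ and }a_x>a_z.
\]

\subsection{Analysis}

\begin{lemma}\label{lem:faithful}
Let $z\in S_h$, let $Q$ be an interval containing $z$, and let $D$ be the number of elements of $S_h\cap Q$ larger than $z$. The set $E=\{x\in S_h\cap Q: x\succ z,\ a_x<a_z\}$ has size at most $\delta D$, and it is empty if $D<K_h$.
\end{lemma}
\begin{proof}
For $x\in S_h$, write $x_h=x$ and $x_{j+1}=\phi_j(x_j)$. Values do not decrease along this chain, which ends at $0$. For $x\in E$, take the first $j\ge h$ with $a_{x_{j+1}}\ge a_{z_{j+1}}$. If $x_{j+1}=z_{j+1}$, the definition of the order would give $z\succ x$. Therefore
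\begin{equation}\label{eq:cross}
 a_{x_j}<a_{z_j}<a_{x_{j+1}}.
\end{equation}
Fix $j$, and let $Y_j$ be the set of all $x_j$ with $x\in E$ that satisfy~\eqref{eq:cross}. Suppose that $Y_j\ne\emptyset$. Call an element of $S_j$ \emph{high} if it is larger than $z_j$.

Any two elements of $Y_j\cup\{z_j\}$ have $K_j$ high elements between them, by Observation~\ref{obs:tree}(b) applied to the smaller one. So the shortest interval $Q'$ containing $Y_j\cup\{z_j\}$ has at least $|Y_j|K_j$ high elements.

Each endpoint of $Q'$ is reached from $Q$ by a chain with steps at levels $h,\dots,j-1$. No element of this chain is high. By Observation~\ref{obs:tree}(a), its step at level $i$ passes over fewer than $K_i$ high elements. Hence at most $\sum_{h\le i<j}K_i\le K_j/4$ high elements of $Q'$ lie beyond each end of $Q$. The high elements in $Q$ are counted by $D$, so
\[
 D\ge|Y_j|K_j-K_j/2\ge|Y_j|K_j/2.
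\]
For $j>h$ this gives $D\ge K_h$. For $j=h$ we have $Q'\subseteq Q$, which gives the same. This proves the second claim. Finally, at most $3^{j-h}$ chains pass through each element of $Y_j$, so
\[
 |E|\le\sum_{j\ge h}3^{j-h}\,\frac{2D}{K_j}=\frac{5D}{K_h}\le\delta D.\qedhere
\]
\end{proof}

\ThmOrder*

\begin{proof}
The order is $\delta$-faithful by Lemma~\ref{lem:faithful} with $h=0$. Let $\mathcal F_t$ consist of its restrictions to $\{1,\dots,t\}$, over all arrays of length at least $t$. Write $P_j=S_j\cap\{0,\dots,t\}$ and $t_j=|P_j|-1$. We describe a restriction level by level. Given $P_j$, there are at most $2^{t_j}$ choices for $P_{j+1}$. We now show how to recover $\succ$ on $P_j$ from $\succ$ on $P_{j+1}$.

Following~\cite{GN15}, scan $P_j$ from left to right. Keep a list, sorted by value, of the scanned elements that have fewer than $2K_j$ larger scanned elements on their right. For each element after $0$, record how many list members are smaller than it when it arrives. An element is counted at most $2K_j$ times before it leaves the list. So the record consists of $t_j$ nonnegative integers with sum at most $2K_jt_j$, and the number of possible records is at most
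\[
 \binom{(2K_j+1)t_j}{t_j}\le\big(e(2K_j+1)\big)^{t_j}.
\]
The record suffices to replay the scan. It thus reveals how each arriving element compares with every current list member.

Call $x\in P_j$ \emph{exposed} if fewer than $K_j$ larger elements of $P_j$ lie on its right. The replay identifies the exposed elements. It also finds the parent of every unexposed $x$, as follows. The right half of the window consists of the first $K_j$ larger arrivals after $x$. The left half is still in the list when $x$ arrives, so it consists of the $K_j$ rightmost larger list members, or all of them if there are fewer. Finally, if $y<y'$ are in the window, then so is every element between them that is larger than $y$. Hence $y$ is in the list when $y'$ arrives, and the two are compared.

Let $U$ be the set of exposed elements of $P_j\cap R_j$. On $P_j\setminus U$, the map $\phi_j$ is now known and takes values in $P_{j+1}$. So $\succ$ on $P_j\setminus U$ is determined once we give the order of each pair of removed siblings. This takes at most $t_j$ bits.

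All of $U$ is in the final list, so its order by value is known. Between two exposed elements, fewer than $K_j$ elements of $S_j$ are larger than both. By the second claim of Lemma~\ref{lem:faithful}, $\succ$ agrees with the order by value on $U$. Another $t_j$ bits describe how $U$ interleaves with the rest of $P_j$, since $0$ is always highest.

Level $j$ thus contributes a factor of at most $(8e(2K_j+1))^{t_j}\le(48K_j)^{t_j}$. By~\eqref{eq:shrink} and $K_j\le6\cdot5^j/\delta$,
\[
 \frac{\log|\mathcal F_t|}{t}\le\sum_{j\ge0}\Big(\frac34\Big)^j\Big(\log\frac{288}{\delta}+j\log5\Big)
 =4\log\frac{288}{\delta}+12\log5\le4\log\frac1\delta+61.\qedhere
\]
\end{proof}

\subsection{Delivering the order}

We send the order ahead of time, in messages of doubling length.

\begin{lemma}\label{lem:send}
Suppose that $bL\ge96\log(1/\delta)+1464$, and that the blocks have distinct values. There are a $\delta$-faithful order $\succ$ on the blocks and a ground truth of $b$ bits per request with the following property. From the predictions for the first $i$ requests, a fixed decoder computes an order on the blocks that meet $\{1,\dots,i\}$. This order agrees with $\succ$ for all $i>T$, where $T\le2\theta$ is a multiple of $L$.
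\end{lemma}
\begin{proof}
Pad the array of block values to four times its length, and take $\succ$ from Theorem~\ref{thm:order}. For $j\ge1$, message $j$ is the restriction of $\succ$ to the first $2^j$ blocks. Message $1$ is carried by requests $1,\dots,L$, and message $j\ge2$ by the requests in $(2^{j-2}L,2^{j-1}L]$. So message $j$ has $\ell\ge2^{j-2}bL\ge6\log|\mathcal F_{2^j}|$ bits available, and we encode it with a code of distance at least $\ell/4$.

For $i\le L$ there is only one block. For $2^{j-1}L<i\le2^jL$, the decoder uses the codeword nearest to the received message $j$. If this is the wrong codeword, then at least $\ell/8$ bits are wrong. That is at least a $1/16$ fraction of the bits of the first $2^{j-1}L$ requests, so $2^jL\le2\theta$. Take $T=2^jL$ for the last wrongly decoded message, or $T=0$ if there is none.
\end{proof}

\section{Algorithms for paging}\label{sec:paging}

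\subsection{Arbitrary capacities}

The value of a block is the largest value of its items. Algorithm~\ref{alg:discard} maintains a growing set $X$ of \emph{discarded} blocks. An item is \emph{resident} at checkpoint $u$ if it spans $u$ and its block is not in $X$. For $L=1$ and the exact order, the algorithm is Belady's rule.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $X:=\emptyset$
\For{each checkpoint $u$}
 \While{more than $s(u)$ items are resident}
  \State add to $X$ the $\succ$-highest block that has a resident item
 \EndWhile
 \State hold the pages of the resident items, and the requested page if there is one
\EndFor
\end{algorithmic}
\caption{\Discard}\label{alg:discard}
\end{algorithm}

\begin{lemma}\label{lem:paging}
Let $\succ$ be $\delta$-faithful for the block values, with $\delta\le1/4$, and let $T$ be a multiple of $L$. Suppose that \Discard uses $\succ$ at all checkpoints preceded by more than $T$ items, and arbitrary orders before that. Then its cost is at most $5L\cdot\opt+2T$. If $L=1$, its cost is at most $(1+8\delta)\opt+2T$.
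\end{lemma}
\begin{proof}
Let $X$ be the final set of discarded blocks. Pages are loaded only on request and every dropped item lies in a block of $X$, so the cost is at most $L|X|$.

Call a checkpoint \emph{active} if a block is discarded there. We define phases backwards, starting from the last active checkpoint. Given $\tau_q$, let $\tau_{q-1}$ be the latest active checkpoint $u<\tau_q$ such that no item resident after the discards at $u$ spans $\tau_q$. If there is none, let $\tau_{q-1}=0$ and stop. Number these times $0=\tau_0<\dots<\tau_m$, and set $\tau_{-1}=0$. Phase $q$ is $(\tau_{q-1},\tau_q]$. By construction:
\begin{quote}
$(*)$ If item $i$ spans $\tau_q$ and its block was not discarded before phase $q$, then $i\ge\tau_{q-1}$.
\end{quote}
Let $c_q=|W_q|-s(\tau_q)$ as in Observation~\ref{obs:opt}, so that $\sum_qc_q\le\opt$. Fix a phase $q$. Call a block \emph{long} if its value exceeds $\tau_q$, and \emph{short} otherwise.

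\paragraph{Long blocks.}
Just before the last discard at $\tau_q$, at least $s(\tau_q)+1$ items are resident. By $(*)$ they are in $W_q$, so $c_q\ge1$ and hence $m\le\opt$. Consider a long block discarded earlier in the phase. If all its items precede $\tau_q$, then its item of largest value is a further member of $W_q$. Otherwise the block has items both before $\tau_q$ and at or after it. There is at most one such block, and none if $L=1$. So the phase discards at most $\kappa c_q$ long blocks, where $\kappa=1$ if $L=1$ and $\kappa=2$ otherwise.

\paragraph{Short blocks.}
Let $Q_q$ be the interval of blocks with an item in $[\tau_{q-2},\tau_q)$. An item resident during phase $q$ either is at least $\tau_{q-1}$ or spans $\tau_{q-1}$. By $(*)$ for phase $q-1$, its block is in $Q_q$.

Call a long block of $Q_q$ a \emph{survivor} if it has not been discarded by the end of the phase. Let $Z_1,\dots,Z_r$ be the survivors from left to right. We use the following fact.
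\begin{quote}
$(**)$ Let $u$ be a checkpoint of the phase. If a block to the right of a survivor $Z$ has an item before $u$, then the item of largest value in $Z$ is resident throughout $u$.
\end{quote}
Consider a short block $B$ discarded at a checkpoint $u$ of the phase, using the order $\succ$. It has an item spanning $u$, so $u<\tau_q$.

Suppose first that some survivor lies to the left of $B$, and let $Z_j$ be the nearest one. By $(**)$, $B\succ Z_j$, although $B$ has the smaller value. Apply faithfulness to $Z_j$ and the interval from $Z_j$ up to, but excluding, $Z_{j+1}$ (to the end of $Q_q$ if $j=r$). The blocks of larger value in this interval are long and are not survivors, so they are in $X$. The number of blocks $B$ assigned to $Z_j$ is at most $\delta$ times their number.

Otherwise, $B$ lies in the part $Q'$ of $Q_q$ that ends with $Z_1$, where $Q'=Q_q$ if $r=0$. As $u$ is active and $\tau_{q-1}<u<\tau_q$, some item resident after $u$ spans $\tau_q$. Its block $J\in Q_q$ is long, and $B\succ J$. If $J\notin Q'$, then $B\succ Z_1$ by $(**)$. In either case $B\succ J^*$, where $J^*$ is the $\succ$-lowest long block of $Q'$. This block does not depend on $B$. Apply faithfulness to $J^*$ and $Q'$. All blocks of larger value in $Q'$ are in $X$, except possibly $Z_1$.

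The larger blocks counted in these applications are distinct. So the phase discards at most $\delta(|X\cap Q_q|+1)$ short blocks using $\succ$.

\paragraph{Summing over the phases.}
Every block of $Q_q$ but the first begins in $[\tau_{q-2},\tau_q)$, and each item lies in at most two of these ranges. Hence $\sum_q|X\cap Q_q|\le2|X|+m$. At most $T/L$ blocks are discarded using other orders. Therefore
\[
 |X|\le\kappa\,\opt+\delta\,(2|X|+2\,\opt)+T/L,
 \qquad\text{so}\qquad
 L|X|\le L\,\frac{\kappa+2\delta}{1-2\delta}\,\opt+2T.
\]
Both claims follow from $\delta\le1/4$.
\end{proof}

\ThmMain*

\begin{proof}
The block values depend only on the request sequence, so Lemma~\ref{lem:send} gives a portable setup. Run \Discard with the decoded orders and apply Lemma~\ref{lem:paging}, with $T\le2\theta$. For $b\ge1656$, take $L=1$ and $\delta=2^{-(b-1464)/96}$, which gives $\alpha_b=1+8\delta$. For smaller $b$, take $\delta=1/4$ and $L=\lceil1656/b\rceil$, which gives $\alpha_b=5L$.
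\end{proof}

\begin{remark}\label{rem:robust}
A doubling argument adds robustness. Let $A$ be our algorithm, let $B$ be any online algorithm that loads pages only on request, and let $M\ge1$ be an integer. Stage $j$ is the period in which the cost of $B$ lies in $[2^j,2^{j+1})$. In this stage, copy the cache of $A$ until $A$ has faulted $M2^j$ times in the stage, and then copy that of $B$. The number of distinct pages seen never exceeds the cost of $B$. So switching to $B$, following it and switching back costs at most $5\cdot2^j$. The total cost is at most
\[
 \min\{(1+5/M)\cdot A,\ 2(M+5)\cdot B\}.
\]
For $B$ one can take LRU, which is $k$-competitive when capacities are at most $k$~\cite{P13}, or an $O(\log k)$-competitive algorithm when the capacity is constant~\cite{F91}.
\end{remark}

\subsection{Shared caches}

We divide the cache as an imaginary marking algorithm would, in the spirit of~\cite{BGV00}. That algorithm looks into the future, but the shares it gives to the programs can be computed online.

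\ThmShared*

\begin{proof}
Split the interleaved sequence greedily into maximal phases with at most $k$ distinct pages. In a phase, the pages of the previous phase are \emph{old}, and the other requested pages are \emph{new}. The total number of new pages is at most $2\opt$~\cite{F91}.

Draw independent uniform $\xi_1,\dots,\xi_P\in(0,1)$. In each phase, number the old pages of program $i$ as $1,2,\dots$, from the latest next request to the earliest, and give page number $j$ the key $j+\xi_i$. Let $V$ be the algorithm that, when it must evict, chooses the cached old page of smallest key not yet requested in the phase.

By induction, after $c'$ new pages in any phase but the first, the old pages missing from the cache are the $c'$ unrequested old pages of smallest key. The unrequested old pages of program $i$ are always those numbered $1,\dots,u_i$, and $u_i$ is known online. So the number of pages that $V$ holds for each program can be computed online, without predictions.

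Consider a phase with $c$ new pages, and the first request in it to an old page with number $j$. Let $q$ be the number of programs with $u_i\ge j$ just before this request. Let $\rho$ be the rank of the requesting program's $\xi$ among those of these $q$ programs. The set of these programs does not depend on $\xi$, so $\rho$ is uniform in $\{1,\dots,q\}$. The page can be missing only if $q(j-1)+\rho\le c$. Each pair $(j,q)$ occurs at most once in the phase, and for fixed $q$ these probabilities sum to at most $c/q$ over $j$. The phase thus costs at most $c+cH_P$ in expectation, and $\mathbb E[V]\le2(H_P+1)\opt$.

Now run the algorithm of Theorem~\ref{thm:main} for each program, with its current share under $V$ as the capacity. The restriction of $V$ to that program is a feasible solution for these capacities. Summing over the programs, the cost is at most $\alpha_bV+64\eta/b$.
\end{proof}

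\section{Algorithm for scheduling}\label{sec:sched}

Jobs have positive sizes, and a job is \emph{pending} if it is released and unfinished. Total flow time is the integral over time of the number of pending jobs.

We group the jobs into blocks of $L=1752$. The size $|f|$ of a block $f$ is the total size of its jobs. \emph{Larger} refers to size, with ties broken by position. Lemma~\ref{lem:send}, with $b=1$ and $\theta=0$, gives the algorithm a $\delta$-faithful order $\succ$ for $\delta=1/8$.

A block is \emph{released} with its first job, and is \emph{pending} while it has a pending job. Of the released blocks, only the newest can receive further jobs. A released block is \emph{waiting} until the algorithm \emph{starts} it. Algorithm~\ref{alg:sched} handles job releases and completions one at a time. The period between two consecutive events is a \emph{step}, which may have length zero.

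\begin{algorithm}[ht]
\begin{algorithmic}[1]
\For{each job release or completion}
 \State let $g$ be the $\succ$-lowest block that is started and pending, if any
 \If{two waiting blocks are $\prec g$, or $g$ does not exist and some block is waiting}
  \State start the $\succ$-lowest waiting block, and let $g$ be that block
 \EndIf
 \State run any pending job of $g$ during the next step, or idle if $g$ does not exist
\EndFor
\end{algorithmic}
\caption{Scheduling with a faithful order}\label{alg:sched}
\end{algorithm}

The following is immediate from the algorithm.

\begin{observation}\label{obs:sched}
(a) While $g$ runs, at most one pending block is $\prec g$, and that block is waiting. (b) If $w$ is started while another block $x$ is waiting, then $w\prec x$.
\end{observation}

Fix a time $t$ in the interior of a busy step, and cut the schedule off at $t$. Let $F$ be the set of blocks waiting at $t$.

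\begin{lemma}\label{lem:started}
At most $2|F|+2$ started blocks are pending at time $t$.
\end{lemma}
\begin{proof}
Let them be $h_1\succ\dots\succ h_r$. The \emph{entry} of $h_i$ is the event since which it has been continuously started and pending. A block is the $\succ$-lowest pending block when it starts. This also holds at its entry: if the entry is a later release of one of its jobs, then no other block has received a job since the start. So $h_1,\dots,h_r$ enter in this order. Moreover, a waiting block $\succ h_i$ cannot start after the entry of $h_i$.

It suffices to find, for each $i\le r-2$, a block of $F$ between $h_i$ and $h_{i+2}$ in the order. If $h_{i+1}$ enters by being started, the second waiting block in line~3 is such a block. Otherwise $h_{i+1}$ is both the newest block and the lowest pending block at its entry, so $h_{i+2}$ is released and started afterwards. That start, and every later one, leaves a waiting block $\prec h_{i+1}$. So such a block exists at the entry of $h_{i+2}$. It is $\succ h_{i+2}$ and hence belongs to $F$.
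\end{proof}

To bound $|F|$, we select steps $\tau_0,\tau_1,\dots$ as follows. Let $\tau_0$ be the last idle step, counting one before the first release. As long as $\tau_{q-1}$ is not the last step:
\begin{itemize}
\item let $o_q$ be the largest block run after $\tau_{q-1}$;
\item let $g_q$ be the $\succ$-highest block run in or after the last step of $o_q$;
\item let $\tau_q$ be the last step of $g_q$.
\end{itemize}
Thus $g_q\succeq o_q$, the blocks $o_q$ are distinct, and all blocks run after $\tau_q$ are $\prec g_q$. Call $f\in F$ \emph{misplaced} if, for some $q\ge1$, it is released before $\tau_q$, is smaller than $o_q$, and satisfies $f\succ g_q$.

\begin{lemma}\label{lem:misplaced}
At most $4\delta|F|=|F|/2$ blocks are misplaced.
\end{lemma}
\begin{proof}
We first count the $f\in F$ that have a larger started block on their right. Let $z_1,z_2,\dots$ be, from left to right, the started blocks that are larger than all started blocks on their right, and let $z_0=0$. Such an $f$ lies in some interval $(z_{j-1},z_j]$ and is smaller than $z_j$. By Observation~\ref{obs:sched}(b), $f\succ z_j$. All blocks larger than $z_j$ in this interval are in $F$. By faithfulness, there are at most $\delta|F|$ such $f$ in total.

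Any other misplaced $f$, say for index $q$, lies to the right of $o_q$. So it is in the interval $Q_q$ from $o_q$ to the last block released before $\tau_q$. Let $w$ be the largest started block of $Q_q$. We claim that $w\preceq o_q$. If $w\ne o_q$, then $w$ is larger than $o_q$, so it is not run after $\tau_{q-1}$ and was started before that step. All jobs of $o_q$ were released before $w$, and $o_q$ runs after $\tau_{q-1}$. So $o_q$ is pending in step $\tau_{q-1}$. Hence $q\ge2$, and as $o_q\prec g_{q-1}$, Observation~\ref{obs:sched}(a) shows that $o_q$ is still waiting in that step. Part (b) gives $w\prec o_q$, as claimed.

Thus $f\succ w$, and $f$ is smaller than $w$. All blocks of $Q_q$ larger than $w$ are in $F$, so there are at most $\delta|F\cap Q_q|$ such $f$.

It remains to see that a block $y$ lies in at most three intervals $Q_q$. Let $c$ be the first index with $y\in Q_c$. If $y\in Q_q$ and $q>c$, then $o_q$ is released before $\tau_c$ and run after it. So in step $\tau_c$ it is either the unique pending block $\prec g_c$ or the newest block. This leaves at most two values of $q>c$.
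\end{proof}

\ThmSched*

\begin{proof}
Let $O$ be the set of blocks pending at time $t$ in another schedule. Our algorithm never idles while a job is pending, so $|O|\ge1$. Let $f_1,\dots,f_m$ be the blocks of $F$, from smallest to largest, that are neither misplaced nor the newest block. All their jobs are released and unprocessed, and $m\ge|F|/2-1$ by Lemma~\ref{lem:misplaced}.

Fix $i$, and let $q\ge0$ be least such that no block larger than $f_i$ runs after $\tau_q$. Let $G$ consist of $f_1,\dots,f_i$ and all blocks run after $\tau_q$. At most one block of $G$ is pending in step $\tau_q$. This is clear for $q=0$. For $q\ge1$, the block $o_q$ is larger than $f_i$. As $f_1,\dots,f_i$ are not misplaced, all blocks of $G$ pending in step $\tau_q$ are $\prec g_q$, and Observation~\ref{obs:sched}(a) applies.

Let $t'$ be the time at which step $\tau_q$ ends. The algorithm does $t-t'$ units of work on $G$ after $t'$, and still has $|f_1|+\dots+|f_i|$ units left. All but at most $|f_i|$ of this work was released in $[t',t]$. No schedule does more than $t-t'$ units in that period, so
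\begin{equation}\label{eq:volume}
 \sum_{o\in O\text{ not larger than }f_i}|o|\ \ge\ |f_1|+\dots+|f_{i-1}|.
\end{equation}

By~\eqref{eq:volume}, for $i=2,\dots,m$ in turn we can cut unused pieces of total size $|f_{i-1}|$ from the blocks of $O$ that are not larger than $f_i$. For at most $|O|$ indices $i$, some block of $O$ is larger than $f_{i-1}$ but not larger than $f_i$. For every other $i$, the pieces come from blocks of size at most $|f_{i-1}|$, so the fractions of blocks used sum to at least $1$. There are at most $|O|$ such indices as well. Hence $m\le2|O|+1$ and $|F|\le4|O|+4$.

By Lemma~\ref{lem:started}, at most $3|F|+2\le26|O|$ blocks are pending. They contain at most $26L|O|$ jobs, while the other schedule has at least $|O|$ pending jobs.
\end{proof}

\section{Lower bound}\label{sec:lower}

We construct sequences on which a nearly optimal algorithm for each cache size reveals one threshold comparison per page. Together, the cache sizes reveal more than $b$ bits per request. The last step is an entropy argument of the kind used in advice complexity~\cite{EFKR11}. Additive constants depending on $k$ are allowed in the competitive ratio.

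\ThmLower*

\begin{proof}
Let $m=2^{6b+4}$ and $\epsilon=2^{-18b-17}$, so that $\epsilon m(2m+1)^2\le1/2$. Suppose that a $(1+\epsilon)$-competitive algorithm exists. The sequence has $R$ rounds, and $O(1)$ denotes terms independent of $R$.

In round $j$, $m$ fresh pages are \emph{born}. An independent uniformly random permutation $\pi_j$ gives them the \emph{lifetimes} $1,\dots,m$. A page born in round $j$ with lifetime $\ell$ is \emph{due} in round $j+\ell$. Each round requests the pages due in it, then the pages born in it, and finally a fresh dummy page. The length $n\le(2m+1)R$ is fixed, and the requests of rounds $1,\dots,j$ depend only on $\pi_1,\dots,\pi_{j-1}$.

Fix $c\in\{1,\dots,m\}$, and consider the cache size $k_c=c(c+1)/2+1\le m^2$. This is enough to keep every page of lifetime at most $c$ until it is due. So $\opt\le n-c(R-m)$.

Now run the algorithm with cache size $k_c$. For a page $g$ of lifetime $\ell_g$, let $s_g$ be the number of round ends at which it is cached. Let $h_g=1$ if it is requested a second time and stays cached between its two requests, and $h_g=0$ otherwise. Then $h_g=1$ implies $s_g\ge\ell_g$. Call $g$ \emph{misjudged} if, at the end of the round of its birth, it is cached although $\ell_g>c$, or is not cached although $\ell_g\le c$. With $\lambda=c+1/2$,
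\[
 \lambda h_g-s_g\le\max\{\lambda-\ell_g,0\}-\tfrac12\cdot\mathbf 1[g\text{ is misjudged}].
\]
Indeed, a misjudged page with $\ell_g\le c$ has $h_g=0$. One with $\ell_g>c$ has $s_g\ge1$, and $s_g\ge c+1$ if $h_g=1$.

Let $w_c$ be the number of misjudged pages. Because of the dummy pages, $\sum_gs_g\le Rc(c+1)/2$. Summing the inequality over $g$ gives $\sum_gh_g\le cR-w_c/(2c+1)$. The algorithm pays at least $n-\sum_gh_g$, so
\[
 \alg-\opt\ge\frac{w_c}{2c+1}-cm.
\]
As $\mathbb E[\alg-\opt]\le\epsilon n+O(1)$, we obtain
\[
 \sum_{c=1}^m\mathbb E[w_c]\le\epsilon m(2m+1)^2R+O(1)\le R/2+O(1).
\]

The same predictions serve all $m$ cache sizes. Given the predictions, the random bits of the $m$ runs, and $\pi_1,\dots,\pi_{j-1}$, we can simulate all runs to the end of round $j$. For each page born in that round, guess as its lifetime the least $c$ for which it is then cached. This recovers $\pi_j$ unless one of these pages is misjudged in some run. So the error probabilities of the $R$ guesses sum to at most $R/2+O(1)$. The predictions have at most $bn$ bits, and the chain rule and Fano's inequality give
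\[
 R\log m!\le b(2m+1)R+R+\big(R/2+O(1)\big)\log m!.
\]
Letting $R\to\infty$ yields $\frac12\log m!\le3bm+1$. But $\frac12\log m!\ge\frac m2\log(m/e)>(3b+1)m$, a contradiction.
\end{proof}

\end{document}
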